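# A Tight Average-Case Lower Bound for the (1+1)EA on Scheduling Problems with a Fixed Number of Machines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How well does a simple evolutionary algorithm balance $n$ random jobs on $k$ identical machines? Witt ($k=2$) and Gunia ($k=3$) proved that the (1+1)EA reduces the discrepancy between the machines to $O(\log n/n)$ in polynomial time. We determine how far this can be improved. Let $k\ge2$ be fixed, and let the processing times be i.i.d. with an exponentially bounded density, e.g., uniform or exponential. For polynomially bounded $t$, the discrepancy after $t$ generations is $\Omega(1/t)$. It is also $O(1/t)$ once $t$ exceeds a constant multiple of $\sqrt n$. Both bounds hold with any prescribed constant probability below 1, for each of Gunia's three fitness functions. For two machines and uniform processing times, we also find the limit distribution of the time to reach discrepancy $n^{-\alpha}$ for every non-integral $\alpha>1/2$.

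**Keywords:** Evolutionary algorithms, scheduling, average-case analysis, lower bounds

## 1. INTRODUCTION

Minimizing the makespan on $k$ identical machines amounts to distributing $n$ objects among $k$ bins so that the fullest bin has minimal volume. Following Gunia [7], we call this the $k$-Partition-Problem. On random instances, one usually measures a solution by its *discrepancy*, the difference in volume between the fullest and the emptiest bin. For volumes uniform on $[0,1]$, the LPT rule converges to optimality at rate $O(\log n/n)$ [5]. For two bins, the differencing method reaches discrepancy $n^{-\Theta(\log n)}$ in polynomial time [10, 16].

Witt [15] began the average-case analysis of evolutionary algorithms on this problem. For two bins and uniform or exponential volumes, he showed that the (1+1)EA reaches discrepancy $O(\log n/n)$ in polynomial time. Gunia [7, Theorem 5] extended the uniform case to three bins, obtaining expected discrepancy $O(\log n/n)$ after $O(n^5\log n)$ generations. Later work treats parameterized [14], dynamic [13] and worst-case [1, 3] questions for two bins. We know of no lower bound matching the average-case behavior of the algorithm.

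Local search has long been believed to be weak on random instances with two bins. Johnson et al. [8] observed this for simulated annealing, and Mertens [12] argued heuristically that local methods do no better than random search. Junier and Kurchan [9] studied the Metropolis dynamics by physical arguments and simulation. Rigorous barriers are known for stable algorithms [6] and low-degree algorithms [11]. They concern superpolynomially small discrepancies and do not determine what the following algorithm achieves with a given polynomial budget.

**Definition 1.** [(1+1)EA]

1. Choose $x_0\in\{1,\dots,k\}^n$ uniformly at random.
2. In generation $t=1,2,\dots$, create an offspring of $x_{t-1}$. Each object is sent, independently with probability $1/n$, to a uniformly chosen other bin.
3. Let $x_t$ be the offspring if its fitness is not worse than that of $x_{t-1}$. Otherwise let $x_t=x_{t-1}$.

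We allow all three fitness functions of [7]: the makespan $f$, the non-increasingly sorted vector $g$ of bin volumes in lexicographical order, and the discrepancy $h$. Let $T(\delta)$ be the first $t$ with $h(x_t)\le\delta$. For constants $k$ and $c$ and the random volumes specified in Section 2, we prove

$$T(\delta)=\Theta(\sqrt n+1/\delta)\quad (n^{-c}\le\delta\le1),\qquad h(x_t)=\Theta(1/t)\quad(C\sqrt n\le t\le n^c).$$

Each statement holds with probability at least $1-\eta$ for any fixed $\eta>0$. The constant $C$ and the hidden constants depend on $k$, $c$, $\eta$ and the distribution.

Thus the target $\log n/n$ of [7] is reached after $\Theta(n/\log n)$ generations. The budget $n^5\log n$ yields a discrepancy of order exactly $1/(n^5\log n)$. No polynomial budget lets the (1+1)EA match the differencing method.

The lower bound is our main result. Its difficulty is that the current search point depends on the volumes. After $n^c$ generations, each object has taken part in about $n^{c-1}$ comparisons, so its volume cannot be treated as a fresh random number.

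Section 2 provides the tools. Section 3 proves the upper bound, which is needed for the lower bound in Section 4. Section 5 determines the leading constant for two bins, and Section 6 concludes.

## 2. DEFINITIONS AND METHODOLOGY

Fix integers $k\ge2$ and $c\ge1$. The volumes $W=(W_1,\dots,W_n)$ are independent, with a fixed density $\varphi$ on $[0,\infty)$ satisfying

$$\varphi(s)\le Be^{-s}$$

for a constant $B$. Any other exponential decay rate reduces to this one by scaling. Probabilities refer to both the instance and the algorithm. Hidden constants may depend on $k$, $c$ and $\varphi$. We write $\log$ for $\log_2$ and "w.h.p." for "with probability $1-o(1)$".

We number the bins modulo $k$ and regard a mutation as the addition of a random vector. These vectors are independent of each other, of $W$ and of $x_0$. Let $M_t$ be the support of the vector of generation $t$, so that $\mathrm E|M_t|=1$. The objects of $M_t$ are *touched* in generation $t$. They are *moved* if the offspring is accepted.

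One potential serves for all three fitness functions.

**Definition 2.** [Defect] Let $w=\sum_iW_i$. If the algorithm works on $f$ or $g$, put $d(x)=f(x)-w/k$. If it works on $h$, put $d(x)=h(x)$. Let $\tau(\delta)$ be the first $t$ with $d(x_t)\le\delta$.

The defect never increases during a run. Since $w\le kf(x)-h(x)$, and since the emptiest bin has volume at most $w/k$, we have

$$h(x)/k\le d(x)\le h(x).\tag{1}$$

**Definition 3.** [Form] A *form* is a nonzero vector $a\in\{-1,0,1\}^n$. Its *value* is $|a\cdot W|$, and $|a|$ denotes the size of its support.

**Lemma 1.**

*(i) Every object moved in generation $t$ lies in the support of a form $a$ with $\operatorname{supp}a\subseteq M_t$ and value at most $2k\,d(x_{t-1})$.*

*(ii) A given form has value at most $s$ with probability at most $2Bs$. Two given forms $a\ne\pm a'$ have values at most $s$ and $s'$, respectively, with probability at most $4B^2ss'$.*

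*(iii) We have $\operatorname{Prob}(\operatorname{supp}a\subseteq M_t)=n^{-|a|}$. For every object $i$, $\sum_{a:\,a_i\ne0}n^{-|a|}\le2e^2/n$. Hence $\sum_a|a|n^{-|a|}\le2e^2$.*

*Proof.* (i) By (1), all bin volumes before and after the generation are within $k\,d(x_{t-1})$ of $w/k$. Take the form describing the change in volume of the bin that the object leaves.

(ii) Conditioning on all but one volume shows that $a\cdot W$ has density at most $B$. Forms $a\neq\pm a'$ are linearly independent, so they have a $2\times2$ minor that is a nonzero integer. Conditioning on the other $n-2$ volumes shows that $(a\cdot W,a'\cdot W)$ has density at most $B^2$. (This estimate is standard in smoothed analysis, see [4].)

(iii) Objects are touched independently, and the first sum equals $(2/n)(1+2/n)^{n-1}$. □

With more than two bins, a helpful mutation need not improve the fitness. We therefore use runs of $k-1$ helpful steps, as in [7]. A *$\sigma$-transfer* is a mutation that shifts a net volume in $[\sigma,2\sigma]$ from a fullest to an emptiest bin and leaves all other bins unchanged.

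**Lemma 2.** *A $\sigma$-transfer applied at defect at least $8\sigma$ is accepted. If $k-1$ consecutive changes of the search point are such transfers, the defect drops by at least $\sigma$.*

*Proof.* The discrepancy is at least $8\sigma$. Hence both new bin volumes lie strictly between the old minimum and maximum, and each fitness function accepts.

Let $F$ be the makespan before the first transfer. At most $k-1$ bins then exceed $F-\sigma$. After each transfer, both bins involved have volume at most $F-\sigma$. So the number of bins exceeding $F-\sigma$ decreases with every transfer until it is zero. The minimal volume never decreases. □

Finally, for a family $\mathcal F$ of sets of objects, let $Y(\mathcal F)=\sum_{S,S'\in\mathcal F}|S\cap S'|$. This is the sum of the squared degrees of the objects in $\mathcal F$. By the Cauchy–Schwarz inequality, every set $A$ satisfies

$$|\{S\in\mathcal F: S\cap A\ne\emptyset\}|\le\sqrt{|A|\,Y(\mathcal F)}.\tag{2}$$

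## 3. AVERAGE-CASE UPPER BOUND

We first show that transfers of every relevant size remain available as long as few objects have been moved.

The difference of two independent sums of $c$ volumes has a density that is continuous and positive at 0, because it is the autocorrelation of a bounded density. Choose $\sigma_0\in(0,1/16]$ such that this density is bounded away from zero on $[0,2\sigma_0]$. Put $\sigma_j=\sigma_02^{-j}$.

**Lemma 3.** *There is a constant $\gamma>0$ such that, with probability $1-O(n^{-1/4}\log n)$, the pair $(W,x_0)$ has the following property. For every $x$ differing from $x_0$ in at most $n^{3/4}$ objects and every integer $0\le j\le c\log n$, a mutation of $x$ is a $\sigma_j$-transfer with probability at least $\gamma2^{-j}$.*

*Proof.* Fix $\sigma=\sigma_j$ and two different bins $b,b'$. Let $\mathcal F$ consist of the sets of $2c$ objects of which $x_0$ puts $c$ into $b$ and $c$ into $b'$, the former outweighing the latter by an amount in $[\sigma,2\sigma]$. Then $Z=|\mathcal F|$ has mean $\mu=\Theta(\sigma n^{2c})=\Omega(n)$.

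By Lemma 1(ii), two distinct sets both belong to $\mathcal F$ with probability $O(\sigma^2)$. Disjoint sets belong to it independently. Therefore

$$\operatorname{Var}Z\le \mathrm E\,Y(\mathcal F)=O(\sigma n^{2c}+\sigma^2n^{4c-1})=O(\mu^2/n).$$

By Chebyshev's and Markov's inequalities, $Z\ge\mu/2$ and $Y(\mathcal F)\le\mu^2n^{-3/4}/16$ hold with probability $1-O(n^{-1/4})$. In that case, (2) shows that any set of at most $n^{3/4}$ objects is disjoint from at least $\mu/4$ members of $\mathcal F$.

If $b$ is a fullest and $b'$ an emptiest bin of $x$, we obtain at least $\mu/4$ different $\sigma$-transfers, each exchanging the two halves of a member. Each has probability $\Omega(n^{-2c})$. A union bound over $j$, $b$ and $b'$ finishes the proof. □

Other accepted mutations may interrupt a run of transfers. Lemma 1 shows that they are not much more frequent than the transfers themselves.

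**Theorem 1.** *For all $\delta\in[n^{-c},1]$ and $\lambda\ge1$, the (1+1)EA working on $f$, $g$ or $h$ satisfies*

$$\operatorname{Prob}\big(\tau(\delta)>\lambda(\sqrt n+1/\delta)\big)=O\big(\lambda^{-1/k}+n^{-1/(4k)}\big).$$

*For every $D\ge1$, the same bound holds for the probability that $\tau(\delta)>\tau(D)+\lambda(D+1/\delta)$.*

*Proof.* Let $\mathcal G$ be the event of Lemma 3, and condition on a pair $(W,x_0)\in\mathcal G$. Stop the run at the first time $\theta$ at which the defect is at most $\delta$ or more than $n^{3/4}$ objects have been moved. Let $N$ be the number of objects moved up to time $\theta$. Lemma 3 applies to every search point before $\theta$.

For $0\le j<\log(1/\delta)$, let level $j$ consist of the points with $2^{-j-1}<d(x)\le2^{-j}$. Define

$$\Lambda_j=1+2^j\sum_{a:\ |a\cdot W|\le2k2^{-j}}|a|\,n^{-|a|}.$$

By Lemma 1, the unconditional mean of $\Lambda_j$ is $O(1)$. By the same lemma, a generation on level $j$ moves at most $\Lambda_j2^{-j}$ objects in expectation. In particular, it changes the search point with at most this probability.

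It follows that each change on level $j$ is a $\sigma_j$-transfer with conditional probability at least $\gamma/\Lambda_j$. The expected wait for a change is at most $2^j/\gamma$.

Group the changes into blocks of $k-1$. By Lemma 2, each block has conditional probability at least $(\gamma/\Lambda_j)^{k-1}$ of lowering the defect by $\sigma_j$, leaving the level, or reaching $\theta$. A constant number of such blocks ends the stay on the level. So level $j$ contributes, in expectation, $O(\Lambda_j^{k-1}2^j)$ generations and $O(\Lambda_j^k)$ moved objects.

At defect above 1, each generation is a $\sigma_0$-transfer with probability at least $\gamma$. Using blocks of $k-1$ generations, we see that this range contributes $O(d(x_0))$ generations and moved objects in expectation. Altogether,

$$\mathrm E(\theta\mid W,x_0)=O\Big(d(x_0)+\sum_j\Lambda_j^k2^j\Big),\qquad \mathrm E(N\mid W,x_0)=O\Big(d(x_0)+\sum_j\Lambda_j^k\Big).$$

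Initially, each bin volume minus $w/k$ is a sum of $n$ i.i.d. centered variables of finite variance. Hence $\mathrm E\,d(x_0)=O(\sqrt n)$. The function $y\mapsto y^{1/k}$ is concave and subadditive, so

$$\mathrm E(\theta^{1/k}\mathbf 1_{\mathcal G})=O\big(n^{1/(2k)}+\delta^{-1/k}\big),\qquad \mathrm E(N^{1/k}\mathbf 1_{\mathcal G})=O\big(n^{1/(2k)}\big).$$

By Markov's inequality and Lemma 3, the event that $\mathcal G$ fails or $N>n^{3/4}$ has probability $O(n^{-1/(4k)})$. Outside it, $\theta=\tau(\delta)$. Markov's inequality for $\theta^{1/k}$ now gives the first claim.

For the second claim, count only the generations after $\tau(D)$. This replaces $d(x_0)$ by $D$ in the bound on their expected number. □

## 4. AVERAGE-CASE LOWER BOUND

Suppose two objects start in the same bin and neither has been moved. Then the accepted search points can be reconstructed knowing only the sum of these two volumes. A mutation that separates the two objects exposes their difference, and so it is unlikely to produce an unusually small discrepancy.

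This argument does not cover mutations that only move objects which have been moved before. We show that, after an initial phase, only a constant number of objects are moved again. A form with support size $m$ starts to be tried repeatedly around generation $n^m$. We therefore need a bound on the defect that is sharp near the powers of $n$.

Let $t_0$ be the power of two in $[n^{3/5},2n^{3/5})$. For the integers $l$ with $t_0\le2^l\le n^c$, put

$$\psi_l=\Big(1+\min_{m\in\{1,2,\dots\}}|l-m\log n|\Big)^{2k}=O(\log^{2k}n).$$

**Lemma 4.** *For every $\eta>0$ there is a constant $K\ge2$ such that, for large $n$, with probability at least $1-\eta$ all these $l$ satisfy $d(x_{2^l})\le K\psi_l2^{-l}$.*

*Proof.* Apply Theorem 1 with $\delta=K\psi_l2^{-l}$ and $\lambda=K\psi_l/2$. For large $n$ we have $\delta\in[n^{-c},1]$ and $\lambda(\sqrt n+1/\delta)\le2^l$. Moreover,

$$\sum_l\psi_l^{-1/k}\le\sum_{m=1}^c\sum_l(1+|l-m\log n|)^{-2}=O(1).$$

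The failure probabilities therefore sum to $O(K^{-1/k})+o(1)$. □

Given $K$, define deterministic thresholds for the generations $v\le n^c$:

$$s_v=\begin{cases}2k\,n^{-1/4}&\text{if }v\le t_0,\\ 2kK\psi_l2^{-l}&\text{if }t_0\le 2^l<v\le2^{l+1}.\end{cases}$$

From now on, hidden constants may depend on $K$. We have

$$\sum_{v>t_0}s_v=O(\log^{2k+1}n),\qquad \sum_vs_v=O(n^{7/20}).\tag{3}$$

**Definition 4.** [Light and recurrent forms] A form is *light in generation $v$* if its support lies in $M_v$ and its value is at most $s_v$. It is *recurrent* if it is light in at least two generations of $(t_0,n^c]$. Let $R$ be the union of the supports of the recurrent forms.

These notions depend only on the volumes and the mutations, not on the search points. Write $\tau_1=\tau(n^{1/4})$.

**Lemma 5.** *For every $\eta>0$ there are constants $K$ and $\rho$ such that, for large $n$, the following statements hold jointly with probability at least $1-\eta$.*

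*(a) $|R|\le\rho$.*

*(b) At most $2t_0$ objects are touched in the first $t_0$ generations. At most $\log^{2k+2}n$ objects are moved in the generations of $(t_0,n^c]$.*

*(c) An object outside $R$ that is moved in a generation $v\in(\tau_1,n^c]$ has not been moved before $v$.*

*(d) All volumes are at most $2\ln n$, and $d(x_{\tau_1})\ge n^{1/4}/2$.*

*Proof.* Choose $K$ so that the event $\mathcal E$ of Lemma 4 has probability at least $1-\eta/3$. All probability estimates below are unconditional. We intersect the resulting events with $\mathcal E$.

Put $\tau_2=\tau(n^{-1/4})$. On $\mathcal E$ we have $\tau_1\le\tau_2\le t_0$ for large $n$, and Lemma 1(i) gives:

(∗) Every object moved in a generation $v\in(\tau_2,n^c]$ lies in the support of a form that is light in $v$.

(a) Fix a form $a$ and let $m=|a|$. Suppose it is light in generations $t_0<u<v$, where $2^l<v\le2^{l+1}$. Then its value is at most $2kK\psi_l2^{-l}$, and at least two of the first $2^{l+1}$ mutations touch its whole support. These two events are independent.

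Put $y=l-m\log n$. The first event has probability $O(n^{-m}(1+|y|)^{2k}2^{-y})$, and the second has probability at most $\min\{1,2\cdot4^y\}$. The product is

$$O\big(n^{-m}(1+|y|)^{2k}2^{-|y|}\big).$$

Summing over $l$ shows that $a$ is recurrent with probability $O(n^{-|a|})$, uniformly in $a$. By Lemma 1(iii), $\mathrm E|R|=O(1)$. Choose $\rho$ so that (a) fails with probability at most $\eta/3$.

(b) The first claim holds w.h.p. by Chernoff bounds. By Lemma 1, a given object lies in the support of a form light in $v$ with probability $O(s_v/n)$. The second claim thus follows from (3), Markov's inequality and (∗).

(c) First consider $v\in(\tau_1,\tau_2]$. By the second part of Theorem 1, $\tau_2\le\tau_1+n^{3/10}$ w.h.p. While at most $2t_0$ objects have been touched, the next mutation touches one of them with conditional probability at most $2t_0/n$. Since $\tau_1$ is a stopping time and $n^{3/10}t_0/n=o(1)$, w.h.p. this happens in none of the $n^{3/10}$ generations after $\tau_1$. Together with (b), this settles $v\le\tau_2$.

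For later generations we exclude two events.

- For some $u<v$ with $u\le t_0$, the set $M_u$ meets the support of a form light in $v$. Sum over $u$, $v$ and the common object. By Lemma 1 and (3), the probability is $O(t_0\sum_vs_v/n)=O(n^{-1/20})$.
- For some $u<v$, two forms $a\ne\pm a'$ with intersecting supports are light in $u$ and $v$, respectively. The probability is at most $\sum_{u<v}n\,(2e^2/n)^2\,4B^2s_us_v=O(n^{-3/10})$.

Now let object $i$ be moved in generations $u<v$ with $v>\tau_2$. By (∗), it lies in the support of a form $a'$ light in $v$. Excluding the first event gives $u>t_0$. So $i$ also lies in the support of a form $a$ light in $u$. Excluding the second event gives $a=\pm a'$. This form is recurrent, and therefore $i\in R$.

(d) Some volume exceeds $2\ln n$ with probability at most $B/n$. Since $\operatorname{Prob}(|M_v|\ge r)\le1/r!$, w.h.p. $|M_v|\le\ln n$ for all $v\le t_0$. Then each of these generations changes the defect by at most $4\ln^2n$. The central limit theorem, applied to the difference of two bin volumes, gives $d(x_0)>n^{1/4}$ w.h.p. Hence $d(x_{\tau_1})\ge n^{1/4}-4\ln^2n$. □

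We now make the idea of two unmoved objects precise. For $i\ne j$, the *$(i,j)$-frozen run* uses the same volumes, initial point and mutations as the real run. It rejects every mutation that touches $i$ or $j$, and otherwise selects as usual. Let $R_{ij}$ be the union of the supports of the recurrent forms $a$ with $a_i=a_j=0$.

For $s>0$, let $G_s(u,i,j)$ be the event that

1. $x_0$ puts $i$ and $j$ into the same bin, $i\in M_u$, $j\notin M_u$ and $|R_{ij}|\le\rho$, and
2. some search point $y$ with $h(y)\le s$ agrees outside $R_{ij}$ with the offspring created by the $(i,j)$-frozen run in generation $u$.

**Lemma 6.** $\operatorname{Prob}(G_s(u,i,j))\le B^2k^\rho s/n$.

*Proof.* Condition on $x_0$, on all mutations, and on all volumes except $W_i$ and $W_j$. This determines $R_{ij}$ and whether the first condition holds. That condition has probability at most $1/n$. Assume that it holds.

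In the frozen run, $i$ and $j$ share a bin in every search point whose fitness matters. So this run depends on the two remaining volumes only through $z=W_i+W_j$.

For fixed $z$ there are at most $k^\rho$ candidates for $y$. Each puts $i$ and $j$ into different bins, since $i,j\notin R_{ij}$. The volumes of these two bins differ by $2W_i$ plus a quantity determined by $z$ and $y$. Hence $h(y)\le s$ confines $W_i$ to an interval of length $s$.

The joint density of $(W_i,z)$ at $(r,z)$ is $\varphi(r)\varphi(z-r)\le B^2e^{-z}$. The second condition thus has conditional probability at most $\int_0^\infty k^\rho sB^2e^{-z}\,dz=B^2k^\rho s$. □

**Theorem 2.** *For every $\eta>0$ there is a constant $\varepsilon>0$ such that, for large $n$ and every $1\le t\le n^c$, the (1+1)EA working on $f$, $g$ or $h$ satisfies*

$$\operatorname{Prob}\big(d(x_t)\le\varepsilon/t\big)\le\eta.$$

*In particular, with probability at least $1-\eta$, every search point evaluated up to generation $t$ has discrepancy greater than $\varepsilon/t$.*

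*Proof.* Take $K$ and $\rho$ from Lemma 5 for the failure probability $\eta/3$. W.h.p. every bin of $x_0$ contains at least $2n/(3k)$ objects. Suppose that this and (a)–(d) hold, and that $d(x_t)\le\varepsilon/t$, where $\varepsilon\le1$. Put $s=k\varepsilon/t$, so that $h(x_t)\le s$. We show that at least $n/(2k)$ of the events $G_s(u,i,j)$ with $u\le t$ occur.

By (a) and (d), relocating objects of $R$ changes the defect by at most $4\rho\ln n$. For large $n$ this is less than $d(x_{\tau_1})-d(x_t)$. So some generation in $(\tau_1,t]$ moves an object outside $R$. Let $u$ be the last such generation and $i$ such an object. Then $x_t$ and $x_u$ agree outside $R$. By (c), object $i$ has not been moved before $u$.

By (a) and (b), at least $n/(2k)$ objects $j\notin R$ start in the bin of $i$ and are not moved up to generation $t$. Fix any of them. The mutation of generation $u$ is accepted, so $j\notin M_u$. Since $i,j\notin R$, we have $R_{ij}=R$.

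Before generation $u$, the real run rejects every mutation touching $i$ or $j$. It therefore coincides with the $(i,j)$-frozen run up to generation $u-1$, and the offspring of the frozen run in generation $u$ is $x_u$. Hence $y=x_t$ witnesses $G_s(u,i,j)$.

By Lemma 6, the expected number of these events that occur is at most $tn^2\cdot B^2k^\rho s/n=B^2k^{\rho+1}\varepsilon n$. Markov's inequality gives

$$\operatorname{Prob}\big(d(x_t)\le\varepsilon/t\big)\le\eta/3+o(1)+2B^2k^{\rho+2}\varepsilon,$$

where the term $o(1)$ does not depend on $t$. A small enough $\varepsilon$ proves the first claim.

A rejected offspring has at least the defect of its parent. So every point $y$ evaluated up to generation $t$ satisfies $h(y)\ge d(y)\ge d(x_t)$. □

The two theorems combine as follows. Let $f_{\min}$ denote the optimal makespan.

**Corollary 1.** *For every $\eta>0$ there is a constant $C$ such that, for large $n$, the (1+1)EA working on $f$, $g$ or $h$ has the following properties.*

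*(i) For each $\delta\in[n^{-c},1]$, with probability at least $1-\eta$,*
$$C^{-1}(\sqrt n+1/\delta)\le T(\delta)\le C(\sqrt n+1/\delta).$$

*(ii) For each $t\in[C\sqrt n,n^c]$, with probability at least $1-\eta$, both $h(x_t)$ and $f(x_t)-f_{\min}$ lie in $[1/(Ct),\,C/t]$.*

*Proof.* (i) By (1), $\tau(\delta)\le T(\delta)\le\tau(\delta/k)$. Theorem 1 with $c+1$ in place of $c$ gives the upper bound.

By the central limit theorem, two fixed bins initially differ by $\Omega(\sqrt n)$ with probability as close to 1 as desired. The first $t$ generations change this difference by at most $2\sum_{u\le t}\sum_{i\in M_u}W_i$, which has mean $O(t)$. Markov's inequality yields $T(\delta)=\Omega(\sqrt n)$. If $\delta\le\varepsilon$, Theorem 2 with $t=\lfloor\varepsilon/\delta\rfloor$ also yields $T(\delta)>\varepsilon/\delta$. For larger $\delta$, the term $1/\delta$ is a constant.

(ii) For $t\ge2\lambda\sqrt n$, Theorem 1 with $\delta=2\lambda/t$ and a large constant $\lambda$ gives $h(x_t)\le2k\lambda/t$. Theorem 2 gives the lower bound on $h(x_t)$. Next,

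$$h(x_t)/k-(f_{\min}-w/k)\le f(x_t)-f_{\min}\le h(x_t).$$

Finally, Theorem 1 for $f$, with $c+1$ in place of $c$ and $\lambda=n$, shows that $f_{\min}-w/k\le n^{-c-1}$ w.h.p. □

## 5. EXACT ANALYSIS FOR TWO BINS

The constant in Corollary 1 depends on $c$. We now show that this cannot be avoided, because mutations of fewer than $m$ objects become useless at discrepancies far below $n^{-(m-1)}$.

In this section, $k=2$ and the volumes are uniform on $[0,1]$. The three fitness functions then select identically, and we take $d=h$. Fix a non-integral $\alpha>1/2$, and put $\delta=n^{-\alpha}$ and $c=m=\lceil\alpha\rceil$. Let $\varphi_r$ be the density of a sum of $r$ independent variables uniform on $[-1,1]$. Define

$$\kappa_m=\frac1e\sum_{r\ge m}\frac{\varphi_r(0)}{r!}.$$

For a set $M$ of objects, let $S_x(M)$ be the volume of its objects in the first bin of $x$ minus the volume of those in the second. Flipping $M$ gives discrepancy at most $\delta$ exactly if $S_x(M)\in I_x$, where $I_x$ is the closed interval of length $\delta$ centered at $S_x(\{1,\dots,n\})/2$.

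Put $\pi_r=n^{-r}(1-1/n)^{n-r}$. Given the volumes, a search point $x$ with $h(x)>\delta$ reaches the target in one generation with probability

$$Q(x)=\sum_{M\neq\emptyset:\ S_x(M)\in I_x}\pi_{|M|}.$$

**Lemma 7.** *Fix $H\ge1$ and $\zeta>0$. W.h.p., all $t\le n^c$ with $h(x_t)\le H\delta$ satisfy $|Q(x_t)/\delta-\kappa_m|\le\zeta$.*

*Proof.* For an interval $I$, let $\nu(I)$ be the sum of $\pi_{|M|}$ over the nonempty $M$ with $S_{x_0}(M)\in I$. Let $\mathcal F_r$ be the family of supports of the forms with support size $r$ and value at most $H\delta$. Let $A$ be the set of objects moved up to generation $n^c$.

For the times in question, $I_{x_t}\subseteq[-H\delta,H\delta]$. Also $S_{x_t}(M)=S_{x_0}(M)$ whenever $M\cap A=\emptyset$. Hence

$$|Q(x_t)-\nu(I_{x_t})|\le\sum_{r\ge1}\pi_r\,|\{M\in\mathcal F_r:M\cap A\ne\emptyset\}|.\tag{4}$$

We show two convergences in probability: the right side of (4) is $o(\delta)$, and $\nu(\delta J)/\delta\to\kappa_m|J|$ for every fixed interval $J\subseteq[-H,H]$ of positive length. Approximation on a finite grid makes the second convergence uniform in $J$, and the lemma follows.

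W.h.p. $\mathcal F_r$ is empty for all $r<m$, since $n^{m-1}\delta\to0$. The sizes $r>r_0$ contribute $O(\delta\sum_{r>r_0}2^r/r!)$ in expectation to either quantity. As $r_0$ may be arbitrarily large, it suffices to treat each fixed $r\ge m$.

Let $Z$ count the $r$-sets $M$ with $S_{x_0}(M)\in\delta J$. Then $\mathrm EZ\sim\binom nr\delta|J|\varphi_r(0)\to\infty$. As in Lemma 3,

$$\operatorname{Var}Z=O(\delta n^r+\delta^2n^{2r-1})=o\big((\mathrm EZ)^2\big).$$

Thus $\pi_rZ/\delta\to|J|\varphi_r(0)/(e\,r!)$ in probability, which gives the second convergence.

For the first, write $A\subseteq A_0\cup A_1$. Here $A_0=M_1\cup\dots\cup M_{t_0}$, and $A_1$ consists of the objects moved in $(t_0,n^c]$. The set $A_0$ is independent of $W$. It therefore meets $O(t_0\delta n^{r-1})=o(\delta n^r)$ members of $\mathcal F_r$ in expectation.

Since $\eta$ is arbitrary in Lemma 5(b), w.h.p. $|A_1|\le\log^6n$. By Lemma 1(ii) and $r>\alpha$,

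$$\mathrm E\,Y(\mathcal F_r)=O(\delta n^r+\delta^2n^{2r-1})\le(\delta n^r)^2n^{-\Omega(1)}.$$

By (2) and Markov's inequality, w.h.p. $A_1$ also meets only $o(\delta n^r)$ members. Multiplying by $\pi_r\le n^{-r}$ finishes the proof. □

**Theorem 3.** *Let $k=2$, let the volumes be uniform on $[0,1]$, and let $\alpha>1/2$ be a fixed non-integer. For every $z>0$,*

$$\lim_{n\to\infty}\operatorname{Prob}\big(T(n^{-\alpha})>zn^\alpha\big)=e^{-\kappa_{\lceil\alpha\rceil}z}.$$

*Proof.* Fix $\beta\in(0,z)$ and put $t_1=\lceil\beta/\delta\rceil$. By Theorem 2, $\limsup_n\operatorname{Prob}(T(\delta)\le t_1)$ tends to 0 as $\beta\to0$. For fixed $\beta$, Theorem 1 and $1/\delta=\omega(\sqrt n)$ show that $\limsup_n\operatorname{Prob}(h(x_{t_1})>H\delta)$ tends to 0 as $H\to\infty$.

We may generate the run using independent variables $U_t$, uniform on $[0,1]$, as follows. While $h(x_{t-1})>\delta$, generation $t$ reaches the target exactly if $U_t\le Q(x_{t-1})$. Its mutation is then drawn from the corresponding conditional distribution.

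Let $0<\zeta<\kappa_m$, and let $E_\pm$ be the event that $U_t>(\kappa_m\pm\zeta)\delta$ for all $t\in(t_1,z/\delta]$. Suppose that $\delta<h(x_{t_1})\le H\delta$ and that the estimate of Lemma 7 holds. Then $E_+$ implies $T(\delta)>z/\delta$, which in turn implies $E_-$. Moreover,

$$\operatorname{Prob}(E_\pm)\to e^{-(\kappa_m\pm\zeta)(z-\beta)}.$$

Let $\zeta\to0$, then $H\to\infty$, and finally $\beta\to0$. □

Numerically, $\kappa_1\approx0.305$, $\kappa_2\approx0.121$ and $\kappa_3\approx0.029$. Since $\varphi_r\le1/2$, we have $\kappa_m\le1/m!$. The leading constant of the running time therefore jumps at every integral exponent and grows without bound.

## 6. CONCLUSIONS

For a fixed number of machines and polynomial budgets, the average-case discrepancy bounds of Witt and Gunia can be improved to order $1/t$ and no further. This order is the same for all three fitness functions and for every fixed $k$.

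Blind sampling behaves differently. Given a typical assignment, the bin volumes are independent with densities $O(1/\sqrt n)$ by the local limit theorem. For polynomially small $\delta$, sampling therefore needs $\Omega((\sqrt n/\delta)^{k-1})$ trials. From three machines on, the (1+1)EA thus has a better exponent of $1/\delta$.

Our upper bound holds in probability. It does not provide the failure probability $O(n^{-c})$ or the upper bound on the expected discrepancy that [7] obtains for its weaker target. The lower bound does imply $\mathrm E\,h(x_t)=\Omega(1/t)$. Superpolynomial budgets, a growing number of machines, and a limit distribution for $k\ge3$ are not covered here.
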